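\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\title{A short proof of the global boundedness of\\
normalized gradient flows for ReLU artificial\\
neural networks with one hidden neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

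\begin{document}

\maketitle

\begin{abstract}
An artificial neural network (ANN) with rectified linear unit (ReLU) activation can be trained while the incoming parameters of each hidden neuron are kept on the unit sphere. For ANNs with one input, one hidden neuron, and one output, Eberle, Jentzen, Riekert, and Weiss proved that all trajectories of the resulting normalized gradient flow are bounded if the target function is Lipschitz continuous. Most of their proof concerns neurons which are active only on a short interval. We give a short and self-contained proof which needs no analysis of the dynamics in that regime. The outer weight cannot grow until the risk has dropped below the risk of the best constant function, and after such a drop the length of the activity interval stays bounded away from zero. The proof applies to every square integrable target function.
\end{abstract}

\tableofcontents

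\section{Introduction}

Convergence results for gradient flows (GFs) in the training of artificial neural networks (ANNs) often assume that the trajectory is bounded. This assumption is hard to verify even for very small ANNs, since the sublevel sets of the risk function are unbounded. For the ReLU activation $x\mapsto\max\{x,0\}$ one source of this unboundedness is a scaling symmetry. Eberle, Jentzen, Riekert, \& Weiss~\cite{EJRW} remove the symmetry by restricting the GF to the manifold on which the incoming parameter vector of each hidden neuron has norm one.

Their main result, \cite[Theorem~3.17]{EJRW}, concerns the approximation in $L^2([0,1])$ of a target function $f$ with mean $\overline f$ by the functions
\begin{equation}
s\mapsto \overline f+v\Bigl(\max\{ws+b,0\}-\int_0^1\max\{wz+b,0\}\,\dd z\Bigr),
\qquad w^2+b^2=1,\quad v\in\R .
\end{equation}
It states that every normalized GF trajectory is bounded if $f$ is Lipschitz continuous. Only the outer weight $v$ needs to be controlled. The difficult regime in \cite{EJRW} is the one in which the neuron is active only on a short interval at one end of $[0,1]$. It is treated in eight lemmas \cite[Lemmas~3.9--3.16]{EJRW} by means of explicit gradient formulas and Lyapunov functions, which depend on the endpoint, on the value of $f-\overline f$ there, and on the sign of $v$.

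In this article we give a simpler proof, which covers all $f\in L^2([0,1])$; see Theorem~\ref{thm:main} below. We divide the trajectory according to its risk. Let $\nu$ be the risk of the constant function $\overline f$. The theorem follows from three facts.
\begin{enumerate}[label=(\Roman*)]
\item\label{fact1} As long as the risk is at least $\nu$, the number $\abs{v}$ does not increase.
\item\label{fact2} For every $\delta>0$ the slope $vw$ is bounded on the set of parameters with risk at most $\nu-\delta$.
\item\label{fact3} As long as $w^2<\frac12$, the quantity $v^2+\ln(b^2)$ is conserved.
\end{enumerate}
Indeed, by \ref{fact1} we may assume that the risk falls below $\nu$. From then on \ref{fact2} shows that large values of $\abs v$ force $w^2<\frac12$, and in that region \ref{fact3} allows $v^2$ to grow by at most $\ln 2$. The endpoint analysis thus disappears altogether. We also need neither the local Lipschitz continuity of the gradient nor the uniqueness of trajectories, both of which are used in \cite{EJRW}.

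Each of the three facts has predecessors in the literature. The idea of comparing the risk with that of a constant function comes from Jentzen \& Riekert~\cite[Corollary~4.3]{JR}, who bound the standard GF for as long as its risk is at least that of a constant. Fact~\ref{fact1} is the analogue for the normalized GF. The same article treats one hidden neuron for affine targets and small initial risk. As far as we recall, a bound of type \ref{fact2} for continuous targets is part of that analysis \cite[Section~6]{JR}, and we claim no priority for it. The lower bound for the $L^2$-norm of an affine function in our proof of \ref{fact2} also appears in \cite[Corollary~5.2]{JR} and \cite[Lemma~3.5]{EJRW}. Fact~\ref{fact3} is contained in \cite[Proposition~3.7]{EJRW}. It is also an instance of the invariant which Wu et al.~\cite[Lemma~2.5]{Wu} found for linear regression under the weight normalization of Salimans \& Kingma~\cite{SK}. Our contribution is the observation that these facts together already prove the theorem, with no regularity of the target function. We are not aware of an earlier proof other than the one in \cite{EJRW}. All three facts are proved below, and no result from the cited articles is used.

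Section~\ref{sec:flow} introduces the normalized GF and establishes \ref{fact1} and \ref{fact3}. Section~\ref{sec:bounded} establishes \ref{fact2} and deduces the theorem.

\section{Normalized gradient flows (GFs) for ReLU ANNs with one hidden neuron}
\label{sec:flow}

In this section we fix the setting and derive the properties of the flow that we need. The setting is that of \cite[Subsection~3.1]{EJRW}, except that the target function need not be continuous.

\subsection{Notation}
\label{subsec:notation}

We write $\norm{\cdot}$ and $\spro{\cdot,\cdot}$ for the Euclidean norm and scalar product of $\R^3$, and $\norm{\cdot}_2$ and $\spro{\cdot,\cdot}_2$ for those of $L^2([0,1])$. Fix a real-valued $f\in L^2([0,1])$ and put
\begin{equation}
\overline f=\int_0^1 f(s)\,\dd s,\qquad F=f-\overline f,\qquad \nu=\norm{F}_2^2 .
\end{equation}
For $\theta=(w,b,v)\in\R^3$ define the activity interval $I^\theta=\{s\in[0,1]\colon ws+b>0\}$, the functions $h^\theta,\cN^\theta\colon[0,1]\to\R$, and the risk $\cL(\theta)$ by
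\begin{equation}
h^\theta(s)=\max\{ws+b,0\},\qquad
\cN^\theta=v\Bigl(h^\theta-\int_0^1h^\theta(s)\,\dd s\Bigr),\qquad
\cL(\theta)=\norm{\cN^\theta-F}_2^2 .
\end{equation}
Put $g(\theta)=w^2+b^2$, $\cM=\{g=1\}$, and $U=\{g>0\}$. By Lemma~\ref{lem:risk} below, $\cL$ is continuously differentiable on $U$. Let $\fG\colon\R^3\to\R^3$ be a locally bounded measurable function which on $U$ is the projected gradient
\begin{equation}
\label{eq:G}
\fG=\nabla\cL-\norm{\nabla g}^{-2}\spro{\nabla\cL,\nabla g}\,\nabla g .
\end{equation}
Finally, let $\Theta_t=(w_t,b_t,v_t)\in\R^3$, $t\in[0,\infty)$, be a normalized GF trajectory, that is,
\begin{equation}
\label{eq:flow}
\Theta_0\in\cM\qquad\text{and}\qquad
\Theta_t=\Theta_0-\int_0^t\fG(\Theta_u)\,\dd u\quad\text{for all }t\ge0 .
\end{equation}

\subsection{Regularity and homogeneity of the risk function}

\begin{lemma}
\label{lem:risk}
In the setting of Subsection~\ref{subsec:notation} the function $\cL$ is continuously differentiable on $U$, and every $\theta=(w,b,v)\in U$ satisfies
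\begin{equation}
\label{eq:euler}
w\,\partial_w\cL(\theta)+b\,\partial_b\cL(\theta)
=v\,\partial_v\cL(\theta)
=\norm{\cN^\theta}_2^2+\cL(\theta)-\nu .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The risk is a polynomial in $v$ and the integrals of $h^\theta$, $(h^\theta)^2$, and $h^\theta F$ over $[0,1]$. The value $h^\theta(s)$ is Lipschitz continuous in $\theta$, uniformly in $s$, and for $\theta\in U$ there is at most one $s$ with $ws+b=0$. Dominated convergence therefore shows that on $U$ these integrals may be differentiated under the integral sign, with $\nabla_\theta h^\theta(s)=(s,1,0)\one_{I^\theta}(s)$, and that their derivatives are continuous.

For all $\lambda>0$ we have $\cL(\lambda w,\lambda b,v)=\cL(w,b,\lambda v)=\norm{\lambda\cN^\theta-F}_2^2$. Differentiating at $\lambda=1$ gives \eqref{eq:euler}, because
$2\spro{\cN^\theta,\cN^\theta-F}_2=\norm{\cN^\theta}_2^2+\norm{\cN^\theta-F}_2^2-\norm{F}_2^2$.
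\end{proof}

\subsection{Evolution of the risk and of the outer weight}

The first item of the next lemma is the usual descent property. The other two items give facts \ref{fact1} and \ref{fact3} from the introduction.

\begin{lemma}
\label{lem:flow}
In the setting of Subsection~\ref{subsec:notation} the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item\label{item:descent} The trajectory $\Theta$ stays in $\cM$ and is continuously differentiable, and $t\mapsto\cL(\Theta_t)$ is non-increasing.
\item\label{item:outer} For all $t\ge0$ we have $\frac{\dd}{\dd t}(v_t^2)\le2(\nu-\cL(\Theta_t))$.
\item\label{item:invariant} For all $t\ge0$ with $w_t^2<\frac12$ we have $\frac{\dd}{\dd t}\bigl(v_t^2+\ln(b_t^2)\bigr)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
We have $\spro{\nabla g,\fG}=0$ on $U$ by \eqref{eq:G}, and also outside $U$, where $\nabla g=0$. As $\Theta$ is locally absolutely continuous by \eqref{eq:flow}, it follows that $g(\Theta_t)=1$ for all $t$. Since $\fG$ is continuous on $U\supseteq\cM$, the trajectory is continuously differentiable, and
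$\frac{\dd}{\dd t}\cL(\Theta_t)=-\spro{\nabla\cL(\Theta_t),\fG(\Theta_t)}=-\norm{\fG(\Theta_t)}^2\le0$.
This proves item~\ref{item:descent}.

By \eqref{eq:G} and the first equality in \eqref{eq:euler}, along the trajectory we have
\begin{equation}
\label{eq:ode}
v'=-\partial_v\cL
\qquad\text{and}\qquad
b'=-\partial_b\cL+b\,(w\,\partial_w\cL+b\,\partial_b\cL)=-\partial_b\cL-b\,vv' .
\end{equation}
The second equality in \eqref{eq:euler} now gives $(v^2)'=-2v\,\partial_v\cL\le2(\nu-\cL)$, which is item~\ref{item:outer}.

If $w_t^2<\frac12$, then $\Theta_t$ lies in the open set $\{\abs b>\abs w\}\subseteq\R^3$. On this set $\cN^\theta(s)=vw(s-\frac12)$ if $b>0$ and $\cN^\theta=0$ if $b<0$, so $\partial_b\cL=0$. Hence \eqref{eq:ode} reduces to $vv'+b'/b=0$, which is item~\ref{item:invariant}.
\end{proof}

\section{Global boundedness of normalized GFs for square integrable target functions}
\label{sec:bounded}

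In this section we prove fact \ref{fact2}, which does not involve the flow, and combine it with Lemma~\ref{lem:flow} to obtain Theorem~\ref{thm:main}.

\subsection{A slope bound for ANNs with small risk}

A neuron can improve on the constant function only by a fixed multiple of the integral of $F^2$ over its activity interval. A definite improvement therefore requires an interval of definite length, and on such an interval a steep slope produces a large risk. Both statements are contained in the single estimate \eqref{eq:key} below.

\begin{lemma}
\label{lem:slope}
In the setting of Subsection~\ref{subsec:notation} let $\delta>0$. Then there exists $K\in(0,\infty)$ such that $\abs{vw}\le K$ for all $\theta=(w,b,v)\in\R^3$ with $\cL(\theta)\le\nu-\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Since $F^2$ is integrable, there exists $\rho>0$ such that $12\int_JF^2<\delta$ for every interval $J\subseteq[0,1]$ of length less than $\rho$. Let $\cL(\theta)\le\nu-\delta$. Then $\cN^\theta\ne0$, so the interval $I^\theta$ is non-empty. Let $r$ be its length and $s_0$ its midpoint, and put
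\begin{equation}
x=\abs{vw}\,r^{3/2}\qquad\text{and}\qquad y=\norm{F\one_{I^\theta}}_2 .
\end{equation}
On $I^\theta$ the function $\cN^\theta$ is affine with slope $vw$. Hence
\begin{equation}
\label{eq:lower}
\norm{\cN^\theta}_2^2\ge\int_{-r/2}^{r/2}\bigl(\cN^\theta(s_0)+vwz\bigr)^2\,\dd z
=r\,\cN^\theta(s_0)^2+\frac{x^2}{12}\ge\frac{x^2}{12}.
\end{equation}
The non-negative function $h^\theta-\min h^\theta$ vanishes outside $I^\theta$ and is at most $\int_0^1\abs{(h^\theta)'}=\abs w r$. As $F$ has mean zero, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:upper}
\spro{\cN^\theta,F}_2=v\,\spro{h^\theta-\min h^\theta,F}_2
\le\abs{vw}\,r\int_{I^\theta}\abs{F(s)}\,\dd s\le xy .
\end{equation}
From \eqref{eq:lower}, \eqref{eq:upper}, and $(x-12y)^2\ge0$ we obtain
\begin{equation}
\label{eq:key}
\delta\le\nu-\cL(\theta)=2\spro{\cN^\theta,F}_2-\norm{\cN^\theta}_2^2
\le2xy-\frac{x^2}{12}\le12y^2 .
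\end{equation}
The inequality $\delta\le12y^2$ forces $r\ge\rho$, and the positivity of $2xy-x^2/12$ forces $x\le24y\le24\sqrt\nu$. Therefore $\abs{vw}=xr^{-3/2}\le24\sqrt\nu\,\rho^{-3/2}$, and this bound does not depend on $\theta$.
\end{proof}

\subsection{Statement and proof of the boundedness theorem}

\begin{theorem}
\label{thm:main}
In the setting of Subsection~\ref{subsec:notation}, for every $f\in L^2([0,1])$ and every normalized GF trajectory $\Theta$ we have $\sup_{t\in[0,\infty)}\norm{\Theta_t}<\infty$.
\end{theorem}

\begin{remark}
The special case of Lipschitz continuous $f$ is \cite[Theorem~3.17]{EJRW}. Theorem~\ref{thm:main} also contains the variant for continuous $f$ with $\overline f\notin\{f(0),f(1)\}$ noted in \cite[Remark~3.18]{EJRW}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $w_t^2+b_t^2=1$, it suffices to bound $v_t^2$. If $\cL(\Theta_t)\ge\nu$ for all $t$, then item~\ref{item:outer} in Lemma~\ref{lem:flow} gives $v_t^2\le v_0^2$ for all $t$.

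Otherwise there exists $T\ge0$ with $\delta=\nu-\cL(\Theta_T)>0$. As the risk is non-increasing, Lemma~\ref{lem:slope} provides $K\in(0,\infty)$ with $\abs{v_tw_t}\le K$ for all $t\ge T$. Put $C=\max\{v_T^2,2K^2\}$. Suppose that $t>T$ satisfies $v_t^2>C$, and let $u$ be the last time in $[T,t]$ with $v_u^2\le C$. On $(u,t]$ we have $v^2>2K^2$ and hence $w^2<\frac12<b^2$. Item~\ref{item:invariant} in Lemma~\ref{lem:flow} and continuity at $u$ thus yield
\begin{equation}
v_t^2=v_u^2+\ln(b_u^2)-\ln(b_t^2)\le C+\ln2 .
\end{equation}
Consequently $v_t^2\le C+\ln2$ for all $t\ge T$. On $[0,T]$ the trajectory is bounded because it is continuous.
\end{proof}

\end{document}
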